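\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CI}{\mathrel{\perp\mspace{-10mu}\perp}}
\newcommand{\one}{\mathbf{1}}

\title{Two Instruments per Treatment:\\ Instrumented Common Confounding in Gaussian and Poisson Designs with Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Instrumented common confounding identifies causal effects from instruments that are valid only given an unobserved confounder. It needs the instruments to be complete for treatment and confounder jointly. In the linear model with $d_A$ treatments and $d_U$ confounders, $d_A+d_U$ instruments are enough. We show that this count breaks down once the confounder modifies the effect of the instruments on the treatment. We consider a bounded continuous confounder, exponential family instruments, and a Gaussian or Poisson first stage that is linear in the instruments. If the coefficients are affine in the confounder, the threshold is exactly $2d_A+d_U$. With that many instruments, almost every design is complete. With fewer, almost every design leaves the average causal effect unidentified in the model with a square-integrable outcome function and a mean-independent disturbance. This holds even with a proxy that reveals the joint law of treatment, instruments and confounder. For Poisson treatments, the failure persists on an open set of designs under full independence and with binary outcomes. With smooth coefficients, the threshold for generic identification is $2d_A+d_U+1$. In affine Gaussian designs with $d_A,d_U\ge2$, imposing polynomial growth on the outcome function lowers the threshold only to $\lfloor 3d_A/2\rfloor+d_U$ or one more.
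\end{abstract}

\section{Introduction}

An instrument is often credible only among people of equal ability or equal health, and neither is observed. The instrumented common confounding (ICC) approach of \citet{tien2022} addresses this with a proxy $W$ for the unobserved confounder $U$. Its outcome model theorem allows the effect of treatment $A$ to vary freely with $U$. The price is a relevance condition: the instruments $Z$ must be complete for $(A,U)$.

\citet{tien2022} offers two ways to think about this condition. One is that $Z$ should be relevant for $U$, and relevant for $A$ once $U$ is held fixed. The other is the order condition $d_Z\ge d_A+d_U$ of the linear model. Both are easier to defend than joint completeness, so it would be a useful improvement if they could replace it, at least in standard parametric designs and outside exceptional parameter values.

We show that they cannot, and we find the number of instruments that is needed. Our main departure from the linear model is to let the first stage slopes depend on $U$. In the returns to education problem, this says that school grades matter differently for college results at different levels of ability. For the Gaussian and Poisson designs of assumption \ref{a:design}, generic identification takes the following numbers of instruments.

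\begin{center}\small
\begin{tabular}{llll}
\hline
Design & Outcome function & Instruments & Result\\ \hline
affine in $U$ & polynomial in $A$ & $d_A+d_U$ suffice & lemma \ref{l:separate}\\
affine, Gaussian, $d_A,d_U\ge2$ & polynomial growth & $\lfloor 3d_A/2\rfloor+d_U$ or one more & theorem \ref{t:growth}\\
affine in $U$ & square-integrable & exactly $2d_A+d_U$ & theorem \ref{t:main}\\
smooth in $U$ & square-integrable & exactly $2d_A+d_U+1$ & theorem \ref{t:smooth}\\ \hline
\end{tabular}
\end{center}

The third row is our main result. If $d_A+d_U\le d_Z<2d_A+d_U$, almost every affine design satisfies the usual rank condition. Its instruments are complete for $U$, and complete for $A$ given $U$, and they identify every specification that is polynomial in $A$. Even so, the nonparametric average effect is not identified, however small the interactions are.

The reason is geometric. Each value of $U$ determines a $d_A$-dimensional plane in $\C^{d_Z}$. Its position records how the confounder shifts the instruments, and its direction records the first stage slopes. Completeness fails when these planes run into one another. Without interactions they are parallel. With interactions they tilt, and it takes $d_A$ further dimensions to keep them apart.

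Section \ref{s:lit} reviews earlier work and section \ref{s:setup} states the model. Sections \ref{s:affine} and \ref{s:smooth} treat affine and smooth interactions. Section \ref{s:examples} gives examples that can be checked by hand, and section \ref{s:conclusion} concludes. Proofs are in section \ref{s:proofs}.

\section{Related Literature}\label{s:lit}

ICC combines nonparametric IV \citep{newey2003} with proximal learning \citep{miao2018}. The closest work is \citet{tien2022}, whose identification theorem turns our completeness results into identification results. \citet{tien2023} conditions on an index of the instruments and again obtains $d_Z\ge d_A+d_U$ in a linear model. The separable outcome model of that paper has no interaction between treatment and confounder.

\citet{newey2003} show that completeness reduces to the rank condition when the regressors are conditionally normal with linear mean and constant variance. \citet{dhault2011} and \citet{hu2018} give further sufficient conditions. \citet{severini2006} give incomplete examples and observe that a linear functional is identified when it vanishes on the null space. Completeness is generic in large nonparametric classes \citep{chen2014,andrews2017}, although incomplete laws are dense \citep{canay2013}. In proximal learning, \citet[appendix A.2]{mastouri2021} suggest that failures of completeness may be unstable. We show that within a standard parametric class, failure can be the generic case although the rank and order conditions hold. We know of no earlier result that gives the thresholds above.

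Some of our tools are classical. Building statistics of mean zero by integration by parts goes back at least to \citet{wijsman1958}. The counting of double points is the general position argument of \citet{whitney1936}. Our upper bounds use the conductor ideal of commutative algebra.

\section{Setup}\label{s:setup}

We observe an outcome $Y=Y(A)$, a treatment $A\in\R^{d_A}$ with base measure $\mu_A$, instruments $Z\in\R^{d_Z}$ and a proxy $W$. The confounder $U\in\R^{d_U}$ is unobserved, and all dimensions are at least one. Fix a contrast $\pi$ that is bounded, compactly supported and not zero almost everywhere. The target is
\[
J=J(k_0),\qquad J(g):=\E\int g(a,U)\pi(a)\,d\mu_A(a),\qquad k_0(a,u):=\E[Y(a)\mid U=u].
\]

\begin{assumption}[ICC outcome model]\label{a:icc}\leavevmode
\begin{enumerate}
\item Instruments: $k_0\in L_2(A,U)$ and $\E[Y-k_0(A,U)\mid Z,U]=0$.
\item Proxy: $W\CI(A,Z)\mid U$, and $\E[h_0(A,W)\mid A,U]=k_0(A,U)$ for some $h_0\in L_2(A,W)$.
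\end{enumerate}
\end{assumption}

A \emph{null function} is a nonzero $g\in L_2(A,U)$ with $\E[g(A,U)\mid Z]=0$. The instruments are \emph{complete} if there is none. Theorem 4.1 of \citet{tien2022} then gives
\begin{equation}\label{e:tien}
J=\E\int h(a,W)\pi(a)\,d\mu_A(a)\quad\text{for every $h\in L_2(A,W)$ with }\E[Y-h(A,W)\mid Z]=0 .
\end{equation}
This needs only assumption \ref{a:icc} and completeness, since $k_0-\E[h\mid A,U]$ has mean zero given $Z$ and so vanishes.

\begin{assumption}[Design]\label{a:design}\leavevmode
\begin{enumerate}
\item $U$ has a smooth positive density $f_U$ on the cube $[0,1]^{d_U}$.
\item $f(z\mid u)=c(z)e^{z'\gamma(u)}/N(\gamma(u))$. Here $c$ is a probability density on $\R^{d_Z}$, and $N(\theta)=\int c(z)e^{z'\theta}dz$ is finite for all $\theta$.
\item Given $(Z,U)$, the treatment has density $f_s$ with $s=m(U)+B(U)'Z$ and $m$ affine. In the \emph{Gaussian} case, $f_s$ is the normal density with mean $s$ and identity covariance. In the \emph{Poisson} case, $f_s$ is the law of independent Poisson counts with means $s$. There $c$ has compact support, and $m$ and $s$ are positive on the supports.
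\end{enumerate}
\end{assumption}

The leading case is $Z=\gamma(U)+e$ and $A=m(U)+B(U)'Z+\eta$ with standard normal errors.

We hold $f_U,c,m,\pi$ fixed and call the pair of smooth functions $(\gamma,B)$ the \emph{design}. We identify it with the map
\begin{equation}\label{e:Phi}
\Phi(u,\xi)=\gamma(u)+B(u)\xi,\qquad \xi\in\C^{d_A}.
\end{equation}
The planes in the introduction are the images of $\Phi(u,\cdot)$. A design is \emph{affine} if $\gamma(u)=\gamma_0+\Gamma u$ and $B(u)=B_0+\sum_ju_jB_j$. ``Almost every'' refers to Lebesgue measure on these real coefficients. In the Poisson case we consider only the open set of designs with positive means.

Our lower bounds use a very informative proxy. The \emph{validation proxy} equals $U$ with probability $1-\delta$ and equals a missing value $*$ with probability $\delta\in(0,1)$, independently of $(A,Z,U)$. It reveals the law of $(A,Z,U)$. It also satisfies the proxy assumption for every $k_0$, with $h_0(a,w)=k_0(a,w)\one\{w\ne*\}/(1-\delta)$. As in \citet{tien2022}, the outcome may depend on the proxy, and our constructions use this.

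We call $J$ \emph{unidentified} at a design if, for every $\delta$, there are structures with that design and the validation proxy which satisfy assumption \ref{a:icc}, share one law of $(Y,A,Z,W)$, and have values of $J$ that fill an interval of positive length.

\subsubsection*{Notation}
A prime denotes the transpose, without complex conjugation. $D\Phi$ is the Jacobian in $(u,\xi)$. The letter $C$ stands for finite constants.

\section{Identification with Affine Interactions}\label{s:affine}

\subsection{From Null Functions to Unidentified Effects}

Since $U$ is unobserved, a null function alone does not produce two observationally equivalent structures. Both must satisfy a moment condition given $(Z,U)$. The next two lemmas close this gap for the null functions we use, in any smooth design.

Let $e_\xi(a)=\exp(\xi'a-\xi'\xi/2)$ in the Gaussian case and $e_\xi(a)=\prod_k(1+\xi_k)^{a_k}$ in the Poisson case. In both, $\int e_\xi f_s\,d\mu_A=e^{\xi's}$. Put $\varphi(a,u,\xi)=N(\gamma(u))e^{-\xi'm(u)}e_\xi(a)$. A function is \emph{elementary} if it is the real or imaginary part of
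\begin{equation}\label{e:elem}
g(a,u)=\frac{\alpha(u)\varphi(a,u,\xi(u))+\beta(u)'(\partial_\xi\varphi)(a,u,\xi(u))}{f_U(u)} .
\end{equation}
Here $\alpha$ and $\beta$ are smooth, complex and compactly supported in the open cube, and $\xi(\cdot)$ is smooth near their support.

\begin{lemma}\label{l:equiv}
Under assumption \ref{a:design}, suppose an elementary null function $g$ has $J(g)\neq0$. Then $J$ is unidentified. The structures can be taken to be $Y(a)=t\,g(a,U)+\varepsilon$ with $\E[\varepsilon\mid Z,U]=0$, for all small $t$.
\end{lemma}

Mean independence is all that \eqref{e:tien} uses. However, \citet[section 7.1]{tien2022} also asks for $Y(a)\CI Z\mid U$. With count treatments we can meet this too.

\begin{lemma}\label{l:strong}
In the Poisson case of lemma \ref{l:equiv}, suppose also that $|1+\xi_k(u)|<1$ for all $k$ on the support of $(\alpha,\beta)$. Then the structures can be chosen with $k_0$ bounded and $\{Y(a)\}_a\CI Z\mid U$, in either of two forms:
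\begin{enumerate}
\item $Y(a)=k_0(a,U)+\varepsilon$ with $\varepsilon\CI(Z,U)$;
\item $Y(a)$ binary, with $(\{Y(a)\}_a,W)\CI Z\mid U$.
\end{enumerate}
\end{lemma}

When this conclusion holds we call $J$ \emph{strongly unidentified}.

\subsection{Two Rank Conditions}

The usual rank condition delivers each of the separate notions of relevance.

\begin{lemma}\label{l:separate}
Under assumption \ref{a:design}, let the design be affine with $\operatorname{rank}[\Gamma,B(u)]=d_A+d_U$ for almost every $u$. Then $Z$ is complete for $A$ given $U$. Moreover, no null function is a polynomial in $a$ with coefficients that depend on $u$. In particular, $Z$ is complete for $U$.
\end{lemma}

This applies to almost every affine design once $d_Z\ge d_A+d_U$. The matrix in the lemma is $D\Phi(u,0)$. Joint completeness depends on the same matrix at every complex $\xi$.

Call a polynomial design \emph{finite} if the ring $\C[u,\xi]$ is a finitely generated module over the subalgebra generated by the coordinates of $\Phi$. Almost every affine design with $d_Z\ge d_A+d_U$ is finite (lemma \ref{l:generic}).

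\begin{theorem}\label{t:rank}
Under assumption \ref{a:design}, a finite affine design is complete if and only if, for almost every $u$,
\begin{equation}\label{e:rank}
\operatorname{rank}\big[\,\Gamma+(B_1\xi,\dots,B_{d_U}\xi),\ B(u)\,\big]=d_A+d_U\qquad\text{for all }\xi\in\C^{d_A}.
\end{equation}
The condition is necessary for every affine design, finite or not.
\end{theorem}

Without interactions, \eqref{e:rank} is the usual rank condition. It then makes $\Phi$ an injective affine map, which is finite, and we recover the count $d_A+d_U$.

\subsection{The Order Condition}

With interactions, $\xi$ supplies $d_A$ free parameters with which to lower the rank. Each of them costs one instrument.

\begin{theorem}\label{t:main}
Suppose assumption \ref{a:design} holds, and consider affine designs.
\begin{enumerate}
\item If $d_Z\ge2d_A+d_U$, almost every design is complete. At these designs \eqref{e:tien} identifies $J$ for any proxy that satisfies assumption \ref{a:icc}.
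\item If $d_Z<2d_A+d_U$, then $J$ is unidentified on an open set of designs of full measure.
\item If $d_Z<2d_A+d_U$ and the treatment is Poisson, then $J$ is strongly unidentified on a nonempty open set of designs.
\end{enumerate}
\end{theorem}

The contrast $\pi$ was arbitrary, so no choice of contrast avoids the lower bound. By part 3, the threshold for count treatments stays the same if outcomes are binary or the instruments are fully independent of the potential outcomes given $U$.

\subsection{Growth Restrictions}

In the Gaussian case, the null functions behind theorem \ref{t:main} may grow exponentially in $a$. Such functions are natural for earnings, but a researcher may be willing to exclude them. Say that $g$ has \emph{polynomial growth} if $|g(a,u)|\le C(1+|a|)^C$. This restriction saves only about half of the additional instruments.

\begin{theorem}\label{t:growth}
Under assumption \ref{a:design}, consider affine Gaussian designs with $d_A,d_U\ge2$.
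\begin{enumerate}
\item If $d_Z>\lfloor3d_A/2\rfloor+d_U$, almost every design has no null function of polynomial growth. With the validation proxy, $J$ is then identified among structures whose $k_0$ has polynomial growth.
\item If $d_Z<\lfloor3d_A/2\rfloor+d_U$, then $J$ is unidentified on a nonempty open set of designs, even among structures with $|k_0(a,u)|\le C(1+|a|)$.
\end{enumerate}
\end{theorem}

We do not settle the case of equality.

\section{Identification with Smooth Interactions}\label{s:smooth}

One might fear that richer interactions call for ever more instruments. In fact arbitrary smooth interactions cost just one more. We give the designs $(\gamma,B)$ the $C^\infty$ topology on the cube.

\begin{theorem}\label{t:smooth}
Suppose assumption \ref{a:design} holds.
\begin{enumerate}
\item If $d_Z\ge2d_A+d_U+1$, the complete designs contain a dense $G_\delta$ set. For each $K\ge1$, they include almost every polynomial design of degree at most $K$ in $u$.
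\item If $d_Z\le2d_A+d_U$, then $J$ is unidentified on a nonempty open set of designs. In the Poisson case it is strongly unidentified there.
\end{enumerate}
\end{theorem}

The extra instrument is needed because the planes of two distant values of $u$ can now cross while the Jacobian keeps full rank. In an affine design this cannot happen.

\section{Numerical Examples}\label{s:examples}

\subsection{Gaussian model}
Let $d_A=d_U=1$. Let $Z_1$ be a randomised instrument and $Z_2$ a test score:
\[
Z_1=e_1,\qquad Z_2=U+e_2,\qquad A=Z_1+(1+\kappa U)Z_2+\eta,
\]
with independent standard normal errors. The usual rank condition holds at every $u$, and the design is complete for $\kappa=0$. For $\kappa\ne0$,
\[
\E[e^{-A/\kappa}\mid Z,U]=e^{1/(2\kappa^2)-(Z_1+Z_2)/\kappa}\,e^{-UZ_2},\qquad f(u\mid Z)\propto f_U(u)e^{-u^2/2}\,e^{uZ_2}.
\]
The last factors cancel. So $g(a,u)=e^{-a/\kappa}q(u)$ has mean zero given $Z$ for every bounded $q$ with $\E[q(U)e^{-U^2/2}]=0$. Its average structural function is $e^{-a/\kappa}\E[q(U)]$, which need not vanish.

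Further randomised instruments with constant slopes do not help, however many there are, because the same cancellation occurs. A single randomised instrument $Z_3$ that enters $A$ through $UZ_3$ does help. Then $\Phi=(\xi,\ u+(1+\kappa u)\xi,\ u\xi)$, both $u$ and $\xi$ are linear in $\Phi$, and theorem \ref{t:rank} gives completeness.

\subsection{Poisson model}
Let $Z\in[0,1]^2$ have conditional density $e^{uz_2}/N_u$, where $N_u=\int_0^1e^{ux}dx$. Let $A$ be Poisson with mean $1+Z_1+2UZ_2$. Then $\E[2^{-A}\mid Z,U]=e^{-(1+Z_1)/2}e^{-UZ_2}$. So $2^{-a}q(u)$ is a bounded null function for every bounded nonzero $q$ with $\E[q(U)/N_U]=0$.

\section{Concluding Remarks}\label{s:conclusion}

Joint completeness in the ICC outcome model cannot be weakened to relevance for the confounder, conditional relevance for the treatment, and the linear order condition. In the designs studied here, a researcher who lets the confounder modify both stages and leaves the outcome function unrestricted generically needs two instruments per treatment, beyond those for the confounder. Rank checks on polynomial specifications will not reveal a shortfall.

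Our thresholds are statements about the designs of assumption \ref{a:design}. They do not conflict with the genericity of completeness among unrestricted laws, and they do not address the control function results of \citet{tien2022}, which rest on different assumptions. Two questions remain open for Gaussian treatments: the exact threshold for bounded outcomes, and the threshold under a fully independent disturbance.

\section{Proofs}\label{s:proofs}

Throughout, $p=d_A$, $d=d_U$ and $n=d_Z$.

\subsection{Null functions and equivalent structures}\label{ss:null}

A function of the form \eqref{e:elem} is bounded by $Ce^{C|a|}$. It lies in $L_2$, since $A$ and $Z$ have all exponential moments. Associate with it the functional
\[
\Lambda(F)=\int\big[\alpha F+\beta'\partial_\xi F\big](u,\xi(u))\,du,
\]
for $F(u,\xi)$ smooth in $u$ and holomorphic in $\xi$. The definition of $\varphi$ gives
\begin{equation}\label{e:H}
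f_U(u)f(z\mid u)\,\E[g\mid z,u]=c(z)H(z,u),\qquad H(z,u):=\big[(\alpha+\beta'\partial_\xi)e^{z'\Phi}\big](u,\xi(u)).
\end{equation}
Hence $\E[g\mid Z]=0$ if $\Lambda(e^{z'\Phi})=0$ for all $z$. Also
\[
J(g)=\Lambda(\Psi),\qquad \Psi(u,\xi):=N(\gamma(u))\,e^{-\xi'm(u)}\int e_\xi\,\pi\,d\mu_A .
\]
For $u$ in the cube, $\Psi(u,\cdot)$ is entire and not identically zero. It tends to zero along $\xi=(t,\dots,t)$ as $t\to+\infty$, so it is not constant. If a complex $g$ is null with $J(g)\ne0$, so is its real or its imaginary part. We use two constructions.

\medskip\noindent\textbf{Tangency.} Suppose that on an open subset of the cube there are smooth $\xi(u)$ and $r(u)=(v(u),y(u))\in\C^{d+p}\setminus\{0\}$ with $D\Phi(u,\xi(u))r(u)=0$. For a test function $\chi$ supported there, put
\[
\Lambda(F)=\int\chi(u)\,DF(u,\xi(u))\,r(u)\,du .
\]
The chain rule and integration by parts put this in the form above, with $\alpha=-\operatorname{div}(\chi v)$ and $\beta=\chi\,(y-\sum_jv_j\partial_j\xi)$. Clearly $\Lambda(e^{z'\Phi})=0$.

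If $\int\chi r\ne0$, then $\Lambda$ is nonzero on some coordinate function, so $(\alpha,\beta)\neq0$. Then $g\ne0$, because $\int gf_s\,d\mu_A$ is a nonvanishing multiple of $\alpha+\beta'(s-m)$. If $D\Psi\,r\ne0$ at some point, a suitable $\chi$ gives $J(g)\neq0$.

\medskip\noindent\textbf{Crossing.} Suppose $\sigma$ is a diffeomorphism between two disjoint open subsets of the cube, and $\Phi(u,\xi(u))=\Phi(\sigma(u),\tilde\xi(u))$ for smooth $\xi,\tilde\xi$. Put
\[
\Lambda(F)=\int\chi(u)\big[F(u,\xi(u))-F(\sigma(u),\tilde\xi(u))\big]du .
\]
A change of variables gives the required form with $\beta=0$. Again $\Lambda(e^{z'\Phi})=0$. If $\Psi$ differs at two matched points, a suitable $\chi$ gives $J(g)\ne0$.

\begin{proof}[Proof of lemma \ref{l:equiv}]
Take the real or imaginary part of $H$ in \eqref{e:H}, as for $g$. It is smooth in $u$, supported in a fixed compact subset of the open cube, and bounded by $Ce^{C|z|}$. As $g$ is null, $\int H(z,u)du=0$.

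We first write $H$ as a divergence. Fix $\psi\in C_c^\infty(0,1)$ with integral one, and let
\[
H_j=\psi(u_1)\cdots\psi(u_j)\int H\,du_1\cdots du_j,\qquad V_j=\int_0^{u_j}(H_{j-1}-H_j)\,du_j .
\]
Then $H_0=H$ and $H_d=0$. So $V=(V_1,\dots,V_d)$ has compact support in the open cube, $\operatorname{div}_uV=H$, and $|V|\le Ce^{C|z|}$. With $f(a,z,u)$ the joint density, define
\[
b(a,z,u)=\frac{c(z)\operatorname{div}_u\{V(z,u)f(a\mid z,u)\}}{f(a,z,u)} .
\]
Integrating the numerator over $u$ gives $\E[b\mid A,Z]=0$. Integrating it over $a$ gives $\E[b\mid Z,U]=\E[g\mid Z,U]$. In both families $|\nabla_u\log f(a\mid z,u)|\le C(1+|a|)(1+|z|)^2$. Hence $|b|\le M(a,z):=C(1+|a|)e^{C|z|}$, which is square-integrable.

For $|t|\le\delta$, let $Y=\pm M(A,Z)$, with the sign drawn so that
\[
\E[Y\mid A,Z,W,U]=(t/\delta)\one\{W=*\}\,b(A,Z,U).
\]
Given $(A,Z,W)$ the sign is a fair coin, so the observed law does not depend on $t$. Moreover $\E[Y\mid Z,U]=t\,\E[g\mid Z,U]$. Set $\varepsilon=Y-tg(A,U)$ and $Y(a)=tg(a,U)+\varepsilon$. Assumption \ref{a:icc} holds with $k_0=tg$, and $J=tJ(g)$.
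\end{proof}

\begin{proof}[Proof of lemma \ref{l:strong}]
Now $g$ is bounded, tends to zero as $|a|\to\infty$, and vanishes near the boundary of the cube. So $\tau(u)=g(a_0,u)-g(a_1,u)$ is nonconstant for some $a_0,a_1$. As $Z$ is bounded, $\operatorname{Var}(\tau\mid z)$ is bounded away from zero, and so is $f(a\mid z,u)$ for each fixed $a$.

\textbf{Additive outcome.} For complex $\zeta$ near zero, let $\bar\tau=\tau-\E[\tau\mid z]$ and
\begin{gather*}
E_j=e^{-i\zeta g(a_j,u)},\qquad T=1-\E[e^{-i\zeta g}\mid z,u],\qquad
\lambda=\frac{\E[T/E_0\mid z]}{\E[\bar\tau e^{i\zeta\tau}\mid z]},\\
x_1=\lambda\bar\tau,\qquad x_0=(T-x_1E_1)/E_0 .
\end{gather*}
The numerator of $\lambda$ is $O(\zeta^2)$ because $g$ is null. The denominator is $i\zeta\operatorname{Var}(\tau\mid z)+O(\zeta^2)$. Both estimates are uniform in $z$.

Let $b(\zeta;a,z,u)=x_j/f(a_j\mid z,u)$ if $a=a_j$, and zero otherwise. Then $b$ is holomorphic and uniformly bounded on a fixed disc, $b(0)=0$, and $b(-\zeta)=\overline{b(\zeta)}$ for real $\zeta$. Since $\E[x_j\mid z]=0$ and $x_0E_0+x_1E_1=T$,
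\begin{equation}\label{e:cf}
\E[b\mid A,Z]=0,\qquad \E[(1+b)e^{-i\zeta g}\mid Z,U]=1 .
\end{equation}

Take a symmetric density $q(y)\asymp(1+|y|)^{-4}$ whose characteristic function $\hat q$ vanishes outside $[-1,1]$. A normalised sum of two suitable translates of $(\sin(y/4)/y)^4$ will do. Give $Y$ the characteristic function
\[
\hat q(\omega)\big[1+\delta^{-1}\one\{W=*\}\,b(t\omega;A,Z,U)\big]
\]
conditionally on $(A,Z,W,U)$. To see that this is valid for small $t$, multiply $b(t\omega)$ by an even smooth cutoff equal to one on $[-1,1]$. The product has $C^6$ norm $O(t)$. So it is the transform of a real kernel with integral zero that is bounded by $C|t|(1+|y|)^{-6}$. The convolution of this kernel with $q$ is bounded by $C|t|q$, so the perturbed density is positive.

By \eqref{e:cf}, $Y$ has density $q$ given $(A,Z,W)$, and $\varepsilon=Y-tg(A,U)$ has density $q$ given $(Z,U)$. Put $Y(a)=tg(a,U)+\varepsilon$. Then $J=tJ(g)$.

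\textbf{Binary outcome.} Let $b=\one\{a=0\}\,\E[g\mid z,u]/f(0\mid z,u)-g$. Then $\E[b\mid Z,U]=0$ and $\E[g+b\mid A,Z]=0$. Rescale $g$ so that $|g|,|b|\le1$.

Let $\tilde U=\pm1$ be a fair coin independent of $(U,Z,W)$. Draw $A$ from $f(a\mid z,u)\{1+\tilde Ub(a,z,u)\}$. This preserves the design and gives $\E[\tilde U\mid A,Z,W,U]=b$. With an independent uniform variable $\epsilon$ and $|t|\le1$, set
\[
Y(a)=\one\Big\{\epsilon\le\tfrac12+\tfrac t4\one\{W=*\}\big(g(a,U)+\tilde U\big)\Big\}.
\]
Then $Y$ is a fair coin given $(A,Z,W)$, for every $t$. The stated independence holds, $k_0=\frac12+\frac{t\delta}4g$, and $\E[Y-k_0(A,U)\mid Z,U]=0$.
\end{proof}

\subsection{Upper bounds}

Let $\nu$ have density $f_{\one}(a)$ with respect to $d\mu_A\,du$, where $f_{\one}$ is $f_s$ at $s=(1,\dots,1)$. If $g\in L_2(A,U)$, then $\E[g^2\mid Z=z]<\infty$ for some $z$. Likelihood ratios within either family have all moments, so H\"older's inequality gives $g\in L_{3/2}(\nu)$. We work in this larger space, which does not depend on the design.

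For $g\in L_{3/2}(\nu)$, put $G(s,u)=\int g(a,u)f_s(a)\,d\mu_A(a)$, with $f_s$ extended to $s\in\C^p$ by its formula. By H\"older's inequality again, $G$ is entire in $s$, and for $s$ in a compact set it is bounded by an integrable function of $u$. With $\rho=f_U/N(\gamma)$, the function
\begin{equation}\label{e:F}
F_g(z)=\int\rho(u)e^{z'\gamma(u)}G\big(m(u)+B(u)'z,\,u\big)\,du
\end{equation}
is therefore entire. If $g$ is null, $F_g$ vanishes on a set of positive measure in $\R^n$, so $F_g\equiv0$. The Gaussian and Poisson families are complete, so $G=0$ implies $g=0$.

\begin{proof}[Proof of lemma \ref{l:separate}]
If $\E[g\mid Z,U]=0$, then for almost every $u$ the entire function $z\mapsto G(m(u)+B(u)'z,u)$ vanishes. As $B(u)'$ is onto, $G=0$.

Now suppose a null function $g$ is a polynomial in $a$. Then $G$ is a nonzero polynomial in $s$. Let $G_k$ be its leading homogeneous part, of degree $k$. For $\zeta\in\ker\Gamma'$, the coefficient of $t^k$ in $e^{-t\zeta'\gamma_0}F_g(z+t\zeta)$ is
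\[
\int\rho(u)e^{z'\gamma(u)}G_k(B(u)'\zeta,u)\,du=0\qquad\text{for all }z.
\]
Since $\Gamma$ has full column rank, uniqueness of Laplace transforms gives $G_k(B(u)'\zeta,u)=0$ for almost every $u$. Apply this to a countable dense set of $\zeta$. By the rank condition $B(u)'$ maps $\ker\Gamma'$ onto $\R^p$. So $G_k=0$, a contradiction.
\end{proof}

For a polynomial design, call $x\in\C^{d+p}$ \emph{simple} if $D\Phi(x)$ is injective and no other point of $\C^{d+p}$ has the same image.

\begin{lemma}\label{l:conductor}
Let $\Phi$ be a finite polynomial design, and let $g\in L_{3/2}(\nu)$ satisfy $F_g\equiv0$. Then $g=0$ in each of the following cases.
\begin{enumerate}
\item For almost every $u$, the point $(u,\xi)$ is simple for all $\xi\in\C^p$.
\item The treatment is Gaussian, $g$ has polynomial growth, and for almost every $u$ the point $(u,i\omega)$ is simple for all $\omega\in\R^p$.
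\end{enumerate}
\end{lemma}

\begin{proof}
Let $R=\C[u,\xi]$ and $S=\C[\Phi_1,\dots,\Phi_n]$. The conductor $\mathfrak c=\{P\in R:PR\subseteq S\}$ is an ideal of $R$. We first show that no simple point $x$ is a common zero of $\mathfrak c$.

Let $\mathfrak m\subset S$ be generated by the $\Phi_i-\Phi_i(x)$, and let $\mathfrak n\subset R$ be the maximal ideal of $x$. The only zero of $\mathfrak mR$ is $x$, so $\mathfrak mR$ contains a power of $\mathfrak n$. Injectivity of $D\Phi(x)$ gives $\mathfrak n=\mathfrak mR+\mathfrak n^2$. Iterating, $\mathfrak n=\mathfrak mR$, and so $R=S+\mathfrak mR$. Thus the finitely generated $S$-module $R/S$ equals $\mathfrak m(R/S)$. By Nakayama's lemma \citep[corollary 2.5]{am}, some $P\in1+\mathfrak m$ annihilates it. This $P$ lies in $\mathfrak c$ and has $P(x)=1$.

Differentiating \eqref{e:F} in $z_i$ replaces $G$ by $\Phi_i(u,\partial_s)G$, and these operators commute. Evaluating derivatives of $F_g$ at $z=0$ therefore gives
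\[
\int\rho(u)\,[Q(u,\partial_s)G](m(u),u)\,du=0\qquad\text{for all }Q\in S .
\]
Let $P_1,\dots,P_l$ generate $\mathfrak c$, and take $Q$ to be $P_j$ times an arbitrary monomial in $(u,\xi)$. Polynomials in $u$ are dense in the continuous functions on the cube. So for almost every $u$, all $s$-derivatives of $P_j(u,\partial_s)G(\cdot,u)$ vanish at $m(u)$. By analyticity,
\[
P_j(u,\partial_s)G(\cdot,u)\equiv0,\qquad j=1,\dots,l .
\]

In case 1, the $P_j(u,\cdot)$ have no common zero in $\C^p$. By the Nullstellensatz they generate the unit ideal of $\C[\xi]$, so $G(\cdot,u)=0$. In case 2, $G(\cdot,u)$ is a tempered distribution on $\R^p$. Its Fourier transform is supported in $\{\omega:P_j(u,i\omega)=0\text{ for all }j\}$, which is empty.
\end{proof}

\begin{proof}[Proof of theorem \ref{t:rank}]
The matrix in \eqref{e:rank} is $D\Phi(u,\xi)$. An affine design satisfies
\begin{equation}\label{e:secant}
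\Phi(\tilde u,\tilde\xi)-\Phi(u,\xi)=D\Phi(u,\tilde\xi)\,(\tilde u-u,\ \tilde\xi-\xi),
\end{equation}
as one sees by passing through $(u,\tilde\xi)$. So \eqref{e:rank} at $u$ makes every $(u,\xi)$ simple, and lemma \ref{l:conductor} gives sufficiency.

Conversely, suppose \eqref{e:rank} fails on a set of positive measure. This set is semialgebraic, so it has interior. On it we can choose semialgebraic functions $\xi(u)$ and $r(u)\neq0$ with $D\Phi(u,\xi(u))r(u)=0$. Semialgebraic functions are smooth on a dense open subset of the interior of their domain \citep{bcr}. The tangency construction gives a null function.
\end{proof}

\begin{lemma}\label{l:generic}
Fix $K\ge1$ and consider polynomial designs of degree at most $K$ in $u$. If $n\ge d+p$, almost every design is finite. If $n\ge d+2p+1$, or if $K=1$ and $n\ge d+2p$, almost every design also satisfies case 1 of lemma \ref{l:conductor}.
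\end{lemma}

\begin{proof}
We use the following dimension count. Suppose each point of a complex variety of dimension less than $n$ imposes $n$ independent linear conditions on the design, which vary algebraically. Then the complex designs that meet the conditions at some point lie in a proper algebraic subset, whose real points have measure zero.

Homogenise $\Phi$ to a vector $\bar\Phi$ of forms of bidegree $(K,1)$ in $(u_0,u)$ and $(\xi_0,\xi)$. The set $\{u_0\xi_0=0\}\subset\mathbb P^d\times\mathbb P^p$ has dimension $d+p-1$. So if $n\ge d+p$, almost every $\bar\Phi$ has no zero on it. Then $[u_0^K\xi_0:\bar\Phi]$ is a morphism to $\mathbb P^n$ under which the preimage of $\C^n$ is $\C^{d+p}$. Hence $\Phi$ is a proper morphism of affine varieties, and such morphisms are finite \citep[exercise II.4.6]{hartshorne}.

Now fix a real $u$. The condition $D\Phi(u,\xi)r=0$ is indexed by $(\xi,[r])$, of dimension $d+2p-1$. The condition $\Phi(u,\xi)=\Phi(\tilde u,\tilde\xi)$ at distinct points is indexed by $(\xi,\tilde u,\tilde\xi)$, of dimension $d+2p$. For $K=1$, only the first needs to be excluded, by \eqref{e:secant}. So for each $u$, almost every design makes all $(u,\xi)$ simple. Fubini's theorem finishes the proof.
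\end{proof}

\begin{proof}[Proof of part 1 of theorems \ref{t:main} and \ref{t:smooth}]
Lemmas \ref{l:conductor} and \ref{l:generic} give the claims about affine and polynomial designs. They show that $g\mapsto F_g$ is injective on $L_{3/2}(\nu)$. Polynomials are dense in $C^\infty$ of the cube, so for $n\ge d+2p+1$ this injectivity holds on a dense set of designs.

By duality, injectivity says that the functions $\rho\,e^{z'\gamma}f_{m+B'z}/f_{\one}$, $z\in\R^n$, have dense span in $L_3(\nu)$. Each of them depends continuously on the design, by dominated convergence. Let $(\phi_j)$ be dense in $L_3(\nu)$. The designs for which $\phi_j$ is at distance less than $1/k$ from the span form an open set. The intersection of these sets over $j$ and $k$ is the required $G_\delta$.
\end{proof}

\begin{proof}[Proof of part 1 of theorem \ref{t:growth}]
Here $2n>2d+3p$ and $n>d+p$. Write $\Phi=\gamma_0+\Theta\,(u,\xi,u\xi')$, where $\Theta$ is an arbitrary real $n\times(d+p+dp)$ matrix. Fix a real $u$. If $(u,i\omega)$ is not simple, then
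\[
\Theta\ell=0,\qquad \ell=(v,\ y,\ uy'+iv\omega'+\tau vy'),
\]
for some $(v,y)\ne0$. A rank drop has $\tau=0$, and a second preimage $(u+v,i\omega+y)$ has $\tau=1$. By allowing any $\tau\in\C$, we may rescale so that some coordinate of $(v,y)$ equals one.

If $\ell$ is not real, its real and imaginary parts are then linearly independent. So $\Theta\ell=0$ imposes $2n$ real conditions, while $(\omega,v,y,\tau)$ has $2d+3p$ real parameters. If $\ell$ is real, then $v$ and $y$ are real and $\ell=(v,y,uy'+(\operatorname{Re}\tau)vy')$. This imposes $n$ conditions and has $d+p$ parameters. In both cases the matrices $\Theta$ concerned have measure zero.

By Fubini's theorem and lemma \ref{l:generic}, case 2 of lemma \ref{l:conductor} applies to almost every design. The validation proxy reveals the law of $(A,Z,U)$, and $k_0$ is then the only solution of polynomial growth to $\E[k(A,U)\mid Z]=\E[Y\mid Z]$.
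\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of parts 2 and 3 of theorem \ref{t:main}]
Let $n\le d+2p-1$. Allow complex affine designs and complex $u$, and define
\[
I=\{(\Phi,u,\xi,r):r\ne0,\ D\Phi(u,\xi)r=0\},\qquad L=D\Psi(u,\xi)\,r .
\]
For each $(u,\xi,r)$ the equation imposes $n$ independent linear conditions on $\Phi$. So $I$ is a vector bundle over $\C^{d+p}\times(\C^{d+p}\setminus\{0\})$, and hence a connected complex manifold. As $N$ is entire, $L$ is holomorphic on $I$. It is not identically zero: take $\Phi=0$ and $r=(0,y)$, and recall that $\Psi(u,\cdot)$ is not constant. Thus $L$ vanishes on no open subset of $I$.

Call a point of $I$ \emph{regular} if the derivative of $D\Phi(u,\xi)r$ in $(\xi,r)$ is onto $\C^n$. Regular points exist at any $(u^*,\xi^*)$. To see this, take the first $n$ coordinates of
\begin{equation}\label{e:model}
\big((u_1-u_1^*)(\xi-\xi^*),\ \xi,\ u_2,\dots,u_d\big),
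\end{equation}
with $v=(1,0,\dots,0)$ and $y=0$. At $u=u^*$, the vector $D\Phi\,r$ consists of the first $n$ coordinates of $(v_1(\xi-\xi^*),y,v_2,\dots,v_d)$. It vanishes at the chosen point, and its derivative there is onto.

By the implicit function theorem, near a regular point $I$ is the product of a neighbourhood of $(\Phi,u)$ and a polydisc. So the projection of the regular points to $(\Phi,u)$ has interior. It is constructible by Chevalley's theorem, and therefore contains the complement of a proper algebraic set. In particular it contains almost every real $(\Phi,u)$.

Take a regular point over a real $(\Phi,u)$, and a connected product neighbourhood of regular points around it. Fix the polydisc coordinate so that $L$ is not identically zero as a function of $(\Phi,u)$. A nonzero holomorphic function is nonzero at almost every real point. It follows that the set $\mathcal G$ of real $(\Phi,u)$ lying under a regular point with $L\ne0$ has full measure. It is also open.

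Hence the designs with $(\Phi,u)\in\mathcal G$ for some $u$ in the open cube form an open set of full measure. For such a design, the implicit function theorem gives smooth $\xi(\cdot)$ and $r(\cdot)$ near $u$ with $D\Phi\,r=0$ and $D\Psi\,r\ne0$. The tangency construction and lemma \ref{l:equiv} prove part 2.

For part 3, take $u^*$ in the open cube and $\xi^*=(-\frac12,\dots,-\frac12)$. Multiply \eqref{e:model} by a small positive constant, so that the Poisson means are positive. The point stays regular. Apply the preceding argument in a product neighbourhood on which $|1+\xi_k|<1$ for all $k$, and use lemma \ref{l:strong}.
\end{proof}

\begin{proof}[Proof of part 2 of theorem \ref{t:growth}]
If $\xi(u)$ is purely imaginary, \eqref{e:elem} grows at most linearly in $a$. So it suffices to find one real design and one point $(u^*,i\omega^*,r)$ with three properties: $D\Phi\,r=0$, $D\Psi\,r\ne0$, and the real derivative of $D\Phi(u^*,i\omega)r$ in $(\omega,r)$ is onto $\C^n$. The real implicit function theorem then supplies the tangency construction for all nearby designs, and lemma \ref{l:equiv} applies.

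Let $q=\lfloor p/2\rfloor$, so that $n\le d+p+q-1$. Take $u^*$ in the open cube and write $\bar u=u-u^*$. Choose $\omega^*$ with $\omega_1^*\ne0$ and $\int e_{i\omega^*}\pi\,d\mu_A\ne0$. Let $\Phi$ consist of the first $n$ of the following $d+p+q-1$ functions:
\[
\omega_1^*\bar u_1+\xi_1\bar u_2;\qquad
(\xi_k+\omega^*_{q+k})\bar u_1+(\xi_{q+k}-\omega_k^*)\bar u_2\quad(k\le q);\qquad \xi;\qquad u_3,\dots,u_d .
\]
At $u=u^*$, $\xi=i\omega$ and $v_2=i$, their derivatives in the direction $r=(v,y)$ are
\[
\omega_1^*v_1-\omega_1;\qquad (i\omega_k+\omega^*_{q+k})v_1-\omega_{q+k}-i\omega_k^*;\qquad y;\qquad v_3,\dots,v_d .
\]
These vanish at $\omega=\omega^*$, $v=(1,i,0,\dots,0)$ and $y=0$. The first two groups have linearisations
\[
\omega_1^*\dot v_1-\dot\omega_1,\qquad (i\omega_k^*+\omega^*_{q+k})\dot v_1+i\dot\omega_k-\dot\omega_{q+k}.
\]
If all of them vanish, then $\dot v_1=\dot\omega_1/\omega_1^*$ is real, and the imaginary part for $k=1$ gives $2\dot\omega_1=0$. Then $\dot v_1=\dot\omega_1=\dots=\dot\omega_{2q}=0$. So this real-linear map from $\C\times\R^{2q}$ to $\C^{q+1}$ is bijective. The last two groups are free coordinates, so the whole derivative is onto.

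Finally, at this point
\[
D\Psi\,r=\Psi\cdot\big\{\nabla\log N(\gamma(u^*))'\Gamma v-i\omega^{*\prime}(Dm)v\big\},\qquad \Psi\ne0 .
\]
The first entry of $\Gamma v$ is $\omega_1^*\ne0$, and $\log N$ has a positive definite Hessian. So adding a suitable constant vector to $\gamma$ makes the bracket nonzero. This leaves $D\Phi$ unchanged.
\end{proof}

\begin{proof}[Proof of part 2 of theorem \ref{t:smooth}]
Fix distinct points $u^*,\tilde u^*$ in the open cube. Let $\Psi_0$ be $\Psi$ without the factor $N(\gamma(u))$. As $\Psi_0(u^*,\cdot)$ is not constant, there are $\xi^*,\tilde\xi^*\in(-1,0)^p$ with $\Psi_0(u^*,\xi^*)\ne\Psi_0(\tilde u^*,\tilde\xi^*)$.

Using cutoffs in $u$, choose a smooth map $\Phi^\circ$ of the form \eqref{e:Phi} with $d+2p$ coordinates, such that
\[
\Phi^\circ(u,\xi)=(u-u^*,\ \xi-\xi^*,\ 0)\ \text{ near }u^*,\qquad
\Phi^\circ(u,\xi)=(u-\tilde u^*,\ 0,\ \xi-\tilde\xi^*)\ \text{ near }\tilde u^* .
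\]
The equation $\Phi^\circ(u,\xi)=\Phi^\circ(\tilde u,\tilde\xi)$ has the solution $\xi=\xi^*$, $\tilde u=u-u^*+\tilde u^*$, $\tilde\xi=\tilde\xi^*$. Its derivative in $(\xi,\tilde u,\tilde\xi)$ is invertible.

Take as base design the first $n$ coordinates of $\lambda\Phi^\circ$. For small $\lambda>0$, the Poisson means are positive and $N(\gamma)$ is close to one, so $\Psi$ differs at the two points. Given any design that is $C^1$-close to the base design, append the remaining coordinates of $\lambda\Phi^\circ$. The implicit function theorem gives smooth real solutions $\xi(u),\sigma(u),\tilde\xi(u)$ near $u^*$, with $D\sigma$ close to the identity. The values of $\xi$ and $\tilde\xi$ stay in $(-1,0)^p$, and $\Psi$ still differs at matched points. The first $n$ coordinates of the equation give the crossing construction. Lemmas \ref{l:equiv} and \ref{l:strong} finish the proof.
\end{proof}

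\end{document}
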